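\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wn}[1]{\|#1\|_{\circ}}
\DeclareMathOperator{\dist}{dist}

\title{Deterministic and Basis-Free Zeroth-Order Minimization of Functions with Compressible Gradients: Tight Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of function evaluations needed to find an $\epsilon$-stationary point of a nonconvex function of $n$ variables whose gradient is $L$-Lipschitz and compressible, with sparsity level $s$ and decay exponent $p$. Let $T=L\Delta\epsilon^{-2}$, where $\Delta$ is the initial gap. Let $m$ be the cost of recovering one gradient by compressed sensing: $m=s\ln(en/s)$ for $p<1$, $m=s(n/s)^{2-2/p}$ for $1<p<2$, and $m=n$ if the tail of the gradient is merely small in the Euclidean norm. We prove that the deterministic complexity is $\Theta(mT)$. Hence ZORO-type methods are optimal among deterministic methods, and $p=1$ is the threshold between logarithmic and polynomial dependence on $n$. We then give a randomized two-point method that needs only $\mathcal{O}(sT+m\ln T)$ evaluations, even if the gradients are compressible in an \emph{unknown} orthonormal basis. In that setting both terms are optimal for $p>1$ and for Euclidean tails, and the first is optimal in all cases. The lower bounds require $s$ to be at least of order $\ln^2(mT)$.

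\medskip
\noindent\textbf{Keywords:} derivative-free optimization $\cdot$ zeroth-order optimization $\cdot$ worst-case complexity $\cdot$ compressible gradients $\cdot$ Gelfand widths
\end{abstract}

\section{Introduction}

This paper concerns the search for a point with $\|\nabla f(x)\|\le\epsilon$ when only exact values of $f:\R^n\to\R$ are available. Suppose that $\nabla f$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$, and put $T=L\Delta\epsilon^{-2}$. Then $\mathcal{O}(nT)$ evaluations suffice \cite{NS}, and they are necessary when $n\gtrsim T\ln T$ \cite{XY}. Large problems therefore call for additional structure. One line of work assumes that the Hessian has small trace or trace norm \cite{Malladi,Yue,Trace}. Another assumes that the gradients are nearly sparse \cite{Wang,BG,ZORO,QT,GM} or nearly of low rank \cite{Allen}.

Our starting point is the method {\tt ZORO-FA} of Grapiglia and McKenzie \cite{GM}. Like {\tt ZORO} \cite{ZORO}, it recovers each gradient by compressed sensing. It needs $\mathcal{O}(s\ln(n)\epsilon^{-2})$ evaluations when the sorted entries of the gradients decay like $j^{-1/p}$ with $p<1$. Its sensing directions are drawn once, and a good draw works for all admissible functions, so it is in effect a deterministic method. With fresh random directions and adaptive sensing, Qiu and Tong \cite{QT} obtain $\mathcal{O}(s\ln\ln(n/s)\,T)$, assuming that $s$ entries carry a fixed fraction of $\|\nabla f\|^2$. Both methods pay for a gradient recovery at every iteration, and both must know the basis in which the gradients are compressible. We ask whether these two features, and the restriction $p<1$, are necessary.

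Table~\ref{tab} gives the answers. A deterministic method must pay the full cost $m$ of a gradient recovery about $T$ times. For $p>1$ this cost is polynomial in $n$, and a small Euclidean tail is of no help at all. A randomized method needs to pay $m$ only about $\ln T$ times, even without knowing the basis. As $\epsilon\to0$, its cost is of the same order as for a function of $s$ known variables. For Euclidean tails in an unknown basis, the best earlier bound that we know is the general one, $\mathcal{O}(nT)$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Gradients & $m$ & Deterministic, & Randomized,\\
 & & known basis & unknown basis\\
\midrule
$0<p<1$ & $s\ln(en/s)$ & $\Theta(mT)$ & $\Omega(sT)$, \ $\mathcal{O}(sT+m\ln T)$\\
$1<p<2$ & $s(n/s)^{2-2/p}$ & $\Theta(mT)$ & $\Theta(sT+m\ln T)$\\
Euclidean tail ($p=2$) & $n$ & $\Theta(nT)$ & $\Theta(sT+n\ln T)$\\
\bottomrule
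\end{tabular}
\caption{Evaluation complexity under Assumptions A1--A3 below. The upper bounds hold for all $s\ge1$. The lower bounds hold for $T\ge C_p$ and $s\ge C_p\ln^2(mT)$.}
\label{tab}
\end{table}

To our knowledge, no lower bound growing with $n$ was available for these classes. Lower bounds for sparse recovery do not apply, because a method need not recover any gradient. The chain construction of Carmon et al.\ \cite{CDHS} does not apply directly either: at some points all of its hidden directions enter the gradient, whereas compressibility must hold everywhere. We replace the chain by a smooth binary counter, in which only one hidden sparse direction is active at each point.

The closest separation between deterministic and randomized methods is due to Peng, Tang and Jia \cite{PTJ}, for Hessians dominated by a fixed matrix of small trace. Like them, we use a resisting oracle \cite{NY} and, in one proof, a perspective function. The recursion in our counter is in the spirit of Klee and Minty \cite{KM}. Related constructions give first-order lower bounds in fixed dimension \cite{OPW,ZLS}. Our randomized method combines mirrored sampling \cite{Brockhoff} with the two half-steps of the proximal sampler \cite{LST}. Its analysis uses time reversal, as in the forward--backward decomposition of Lyons and Zheng \cite{LZ}.

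\medskip
\noindent\textbf{Contents.} Section 2 states the assumptions and derives local estimates. Section 3 describes the new method and proves the upper bounds. Section 4 proves the lower bounds.

\section{Auxiliary Results}

We write $\|\cdot\|$ for the Euclidean norm, $|g|_{(j)}$ for the $j$-th largest modulus of an entry of $g$, and $[g]_{(s)}$ for a best $s$-sparse approximation of $g$. Unless stated otherwise, $u$ is a standard Gaussian vector. Throughout, $\theta>0$ is a sufficiently small absolute constant, fixed in the proof of Theorem~\ref{thm:upper}. The constants $C,c>0$ are absolute and independent of $\theta$, while $C_p,c_p>0$ may depend on $p$ and $\theta$. All may change from line to line.

Let $s\in\{1,\ldots,n\}$, $p\in(0,1)\cup(1,2]$ and $T=L\Delta\epsilon^{-2}\ge2$, and let $m\in[s,n]$ be as in Table~\ref{tab}. Our assumptions are:
\begin{itemize}
\item[\textbf{A1}] $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.
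\item[\textbf{A2}] $f(x_0)-\inf f\le\Delta$.
\item[\textbf{A3}] Every gradient $g=\nabla f(x)$ satisfies
\[
|g|_{(j)}\le s^{1/p-1/2}j^{-1/p}\|g\|\ \text{ for all } j\quad(\text{if }p<2),\qquad
\|g-[g]_{(s)}\|\le\tfrac{\theta}{2}\|g\|\quad(\text{if }p=2).
\]
\end{itemize}
Since $|g|_{(j)}\le j^{-1/2}\|g\|$, the first condition restricts only the indices $j>s$. So A3 admits all $s$-sparse vectors and is vacuous for $s=n$. The assumption in \cite{GM} is the case $s=1$, $p<1$. We need the parameter $s$ because that case excludes even $(1,1,0,\ldots,0)$.

A method must return a point with $\|\nabla f\|\le\epsilon$ for each $f$ in the class, with probability at least $2/3$ if it is randomized. Its cost is its worst-case number of evaluations. The basis is \emph{unknown} if the class consists of all $f$ satisfying A1, A2, and A3 in some orthonormal basis. Our method needs only the following rotation-invariant condition, in which $k,w\ge1$.
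\begin{itemize}
\item[\textbf{A4}] There are a Lipschitz map $G:\R^n\to\R^n$ and a symmetric convex body $K$ in the unit ball, with $\E\max_{g\in K}\ip{g}{u}\le w$, such that the Jacobian of $G$ has trace norm at most $kL$ almost everywhere and, for all $x$,
\[
\|\nabla f(x)-G(x)\|\le\theta\|\nabla f(x)\|,\qquad \nabla f(x),\,G(x)\in\|\nabla f(x)\|\,K.
\]
\end{itemize}

\begin{lemma}\label{lem:A4}
If A1 holds and A3 holds in some orthonormal basis, then A4 holds with $k\le C_ps$ and $w^2\le C_pm$. The body $K$ depends only on $n,s,p$ and the basis.
\end{lemma}

\begin{proof}
Work in that basis and let $g=\nabla f(x)$. For $p<2$, summing A3 gives $\|g-[g]_{(\ell)}\|^2\le(2/p-1)^{-1}(s/\ell)^{2/p-1}\|g\|^2$. So in all cases there is $\ell\le C_ps$, independent of $x$, with $\|g-[g]_{(\ell)}\|\le\theta\|g\|/2$. Put
\[
G_i(x)=\operatorname{sign}(g_i)\max\{|g_i|-\lambda,0\},\qquad\lambda=\theta\|g\|/(2\sqrt\ell).
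\]
Then $\|g-G(x)\|^2\le\ell\lambda^2+\theta^2\|g\|^2/4\le\theta^2\|g\|^2$, and $G(x)$ has at most $2\ell$ nonzero entries. Each $G_i$ is $2L$-Lipschitz, and $\nabla G_i=0$ almost everywhere on $\{G_i=0\}$. Hence the Jacobian has trace norm at most $\sum_i\|\nabla G_i\|\le4\ell L$ almost everywhere.

For $p=2$ let $K$ be the unit ball. For $p<2$ let $K$ be the convex hull of the vectors with $\|v\|\le1$ and $|v|_{(j)}\le s^{1/p-1/2}j^{-1/p}$ for all $j$. The standard bound $\E\sum_{i\le j}|u|_{(i)}^2\le Cj\ln(en/j)$ gives
\[
\E\max_{v\in K}\ip{v}{u}\le C\sqrt{s\ln(en/s)}+Cs^{1/p-1/2}\sum_{s<j\le n}j^{-1/p}\sqrt{\ln(en/j)}\le C_p\sqrt m.\qedhere
\]
\end{proof}

We will use the Gaussian Poincar\'e inequality $\operatorname{Var}\varphi(u)\le\E\|\nabla\varphi(u)\|^2$ and two further facts. For a closed set $A$, Maurey's inequality \cite{Maurey} states that
\begin{equation}\label{eq:maurey}
\E\exp\left(\dist(u,A)^2/4\right)\le1/\Pb(u\in A).
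\end{equation}
For $\lambda_j>0$ and $c_j\ge0$, the weighted Hardy inequality \cite{Copson} states that
\begin{equation}\label{eq:hardy}
\sum_j\lambda_j\Bigg(\frac{\sum_{i\le j}\sqrt{\lambda_i}\,c_i}{\sum_{i\le j}\lambda_i}\Bigg)^2\le4\sum_jc_j^2.
\end{equation}

\subsection{Gradient Variation in a Weak Norm}

Under A4, define the norm $\wn{v}=\max\{\ip{g}{v}:\|g\|\le1,\ \theta g\in K\}$. It satisfies
\begin{equation}\label{eq:weak}
\wn{v}\le\|v\|,\qquad|\ip{\nabla f(x)}{v}|\le\|\nabla f(x)\|\,\wn{v},\qquad\E\wn{u}^2\le2w^2/\theta^2,
\end{equation}
the last by the Poincar\'e inequality. Our method takes steps that are long in the Euclidean norm, so A1 alone says little about them. The next lemma shows that the weak norm already controls the change of the gradient.

\begin{lemma}\label{lem:rigid}
Under A1 and A4, for all $x,v\in\R^n$,
\[
\|\nabla f(x+v)-\nabla f(x)\|\le\theta\|\nabla f(x)\|+6L\wn{v}/\theta.
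\]
\end{lemma}

\begin{proof}
Assume $v\ne0$ and let $D=\max_{0\le\lambda\le1}\|\nabla f(x+\lambda v)-\nabla f(x)\|$. Choose $\lambda$ and a unit vector $e$ such that $\varphi(\rho)=f(x+\lambda v+\rho e)-f(x+\rho e)$ has $\varphi'(0)=D$. By \eqref{eq:weak}, $|\varphi(\rho)|\le(\|\nabla f(x)\|+D+L|\rho|)\wn{v}$. Since $\varphi'$ is $2L$-Lipschitz, the choice $\rho=2\wn{v}/\theta$ gives
\[
D\le\frac{\varphi(\rho)-\varphi(-\rho)}{2\rho}+L\rho\le\frac\theta2\left(\|\nabla f(x)\|+D\right)+\frac{3L\wn{v}}{\theta}.
\]
Solving for $D$ proves the claim.
\end{proof}

\subsection{A Local Linear Model}

For $y\in\R^n$ and $a>0$, set
\[
F=\E f(y+au),\quad\bar G=\E G(y+au),\quad\Lambda=\|\bar G\|+\epsilon,\quad r(v)=f(y+av)-F-a\ip{\bar G}{v},
\]
and define the set of typical directions
\[
\mathcal A(y,a)=\left\{v:\ |r(v)|\le4\theta a\Lambda,\ \ \|\nabla f(y+av)-\bar G\|\le4\theta\Lambda\right\}.
\]

\begin{lemma}\label{lem:local}
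Suppose that A1 and A4 hold and that $kLa\le\theta^2\epsilon$. Then
\begin{equation}\label{eq:L2}
\E\|\nabla f(y+au)-\bar G\|^2\le(2\theta\Lambda)^2,\qquad\E\,r(u)^2\le(2\theta a\Lambda)^2,\qquad\Pb(u\in\mathcal A(y,a))\ge\tfrac12.
\end{equation}
Moreover, if $(x-y)/a$ is at $\wn{\cdot}$-distance $Z$ from $\mathcal A(y,a)$, then
\begin{align}
\|\nabla f(x)-\bar G\|&\le6\theta(\Lambda+\epsilon Z),\label{eq:grad}\\
|f(x)-F-\ip{\bar G}{x-y}|&\le4\theta a\Lambda+6\theta a(\Lambda+\epsilon Z)Z.\label{eq:val}
\end{align}
\end{lemma}

\begin{proof}
Let $\eta^2=\E\|\nabla f(y+au)-\bar G\|^2$. The Frobenius norm is at most the trace norm, so the Poincar\'e inequality gives $\E\|G(y+au)-\bar G\|^2\le(kLa)^2$. Hence $\eta\le\theta(\|\bar G\|+\eta)+\theta^2\epsilon$, and so $\eta\le2\theta\Lambda$. Since $\E r(u)=0$, the same inequality gives $\E r(u)^2\le a^2\eta^2$. Markov's inequality completes \eqref{eq:L2}.

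Write $x=x^*+av$ with $(x^*-y)/a\in\mathcal A(y,a)$ and $\wn{v}=Z$. Then $\|\nabla f(x^*)\|\le2\Lambda$. By Lemma~\ref{lem:rigid}, on the segment $[x^*,x]$ we have
\[
\|\nabla f-\bar G\|\le4\theta\Lambda+2\theta\Lambda+6LaZ/\theta\le\mu:=6\theta(\Lambda+\epsilon Z),
\]
which proves \eqref{eq:grad}. On that segment $\nabla f\in(\Lambda+\mu)K$, while $\bar G\in(\E\|\nabla f(y+au)\|)K\subset2\Lambda K$. Thus $\nabla f-\bar G\in(3\Lambda+\mu)K\subset(\mu/\theta)K$, and the definition of the weak norm gives $|\ip{\nabla f-\bar G}{av}|\le\mu aZ$. Integrating along the segment yields \eqref{eq:val}.
\end{proof}

\section{New Method and its Complexity}

Algorithm 1 alternates a blind Gaussian step with a step to the better of two mirrored points. Its step size is adjusted so that the observed differences are rarely much larger than a fixed level $\tau$. All vectors $u_t,u_t'$ are independent standard Gaussians in $\R^n$.

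\begin{mdframed}
\noindent\textbf{Algorithm 1.} Mirrored random walk.\\[0.15cm]
\textbf{Step 0.} Given $x_0$, $\epsilon$, $\Delta$ and integers $N,J\ge1$, set
\[
\tau=\frac{\Delta}{\theta N},\qquad\bar a=\frac\tau\epsilon,\qquad a_1=2^{-J}\bar a,\qquad x_1=x_0+\sqrt N\,a_1u_0,\qquad t:=1.
\]
\textbf{Step 1.} Set $y_t=x_t+a_tu_t$ and compute $\delta_t=f(y_t+a_tu_t')-f(y_t-a_tu_t')$.\\[0.15cm]
\textbf{Step 2.} Set $x_{t+1}=y_t-a_tu'_t$ if $\delta_t>0$, and $x_{t+1}=y_t+a_tu'_t$ otherwise.\\[0.15cm]
\textbf{Step 3.} Set $a_{t+1}=a_t/2$ if $|\delta_t|>\tau$, and $a_{t+1}=\min\{2a_t,\bar a\}$ otherwise.\\[0.15cm]
\textbf{Step 4.} If $t<N$, set $t:=t+1$ and go to Step 1. Otherwise return one of $x_1,\ldots,x_N$, chosen uniformly at random.
\end{mdframed}

\begin{remark}
The method stores $\mathcal{O}(1)$ vectors and never estimates a gradient. It makes no use of a basis, and $s,p,L$ matter only in deciding how large $N$ and $J$ must be.
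\end{remark}

\subsection{Oracle Complexity in an Unknown Basis}

In this subsection we assume A1, A2, A4 and
\begin{equation}\label{eq:param}
2^J\ge\sqrt T/\theta,\qquad N\ge\theta^{-5}(kT+w^2J).
\end{equation}
Together with \eqref{eq:weak}, these conditions give
\begin{equation}\label{eq:conseq}
kL\bar a\le\theta^2\epsilon,\qquad Na_1\le\sqrt{\Delta/L},\qquad\E\wn{u}^2\le\theta^2N/J.
\end{equation}
In particular, Lemma~\ref{lem:local} applies at each $(y_t,a_t)$. Denote the corresponding quantities by $F_t,\bar G_t,\Lambda_t$, and let $Z_t$ be the $\wn{\cdot}$-distance from $(x_t-y_t)/a_t=-u_t$ to $\mathcal A(y_t,a_t)$.

The following lemma is the main step. It says that, seen from $y_t$, the \emph{previous} iterate is on average close to a typical Gaussian perturbation. Thus $f(x_t)$ and $f(x_{t+1})$ can both be compared with $F_t$, and the possibly large smoothing bias $F_t-f(y_t)$ never appears.

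\begin{lemma}\label{lem:reverse}
We have $\sum_{t=1}^N\E Z_t^2\le CN$.
\end{lemma}

\begin{proof}
There are $4^N$ possible sequences of decisions in Steps 2 and 3. Fix one, and consider the process that follows it regardless of the values of $f$. The $a_t$ are now deterministic, and $x_1,y_1,x_2,y_2,\ldots$ is a Gaussian random walk. Let $\sigma_t^2I$ be the covariance of $x_t$, and put
\[
X_t=\frac{x_t-x_0}{\sigma_t},\quad\rho_t^2=\frac{a_t^2}{\sigma_t^2+a_t^2},\quad U_t=\sqrt{1-\rho_t^2}\,X_t+\rho_tu_t,\quad\zeta_t=\rho_tX_t-\sqrt{1-\rho_t^2}\,u_t.
\]
Both $U_t=(y_t-x_0)/\sqrt{\sigma_t^2+a_t^2}$ and $\zeta_t$ are standard Gaussians. The vector $\zeta_t$ is independent of $y_t$ and the later increments, hence of $(y_t,\zeta_{t+1},y_{t+1},\zeta_{t+2},\ldots)$. Since $-u_t=\sqrt{1-\rho_t^2}\,\zeta_t-\rho_tU_t$,
\[
Z_t\le\dist(\zeta_t,\mathcal A(y_t,a_t))+\rho_t\wn{\zeta_t}+\rho_t\wn{U_t},
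\]
where $\dist$ is Euclidean. Let $S_1,S_2,S_3$ be the $\ell_2$ norms over $t$ of these three terms. Integrating out $\zeta_1,\zeta_2,\ldots$ in this order and using \eqref{eq:maurey} and \eqref{eq:L2}, we get $\E\exp(S_1^2/4)\le2^N$.

Next, $\sum_t\rho_t^2\le\ln(\sigma_{N+1}^2/\sigma_1^2)\le\ln(1+2\cdot4^J)\le3J$. So $\E S_2^2=\E S_3^2\le N$ by \eqref{eq:conseq}. The function $S_2$ is $1$-Lipschitz in the independent vectors $\zeta_t$. The function $S_3$ is a seminorm of the normalized increments of the walk. It is $2$-Lipschitz in them by \eqref{eq:hardy}, applied with the variances of the increments as weights. For $i=2,3$, apply \eqref{eq:maurey} to the set $\{S_i^2\le2N\}$, whose probability is at least $1/2$. This gives $\E\exp(S_i^2/32)\le2e^{N/8}$. By H\"older's inequality, $\E\exp(c\sum_tZ_t^2)\le e^{CN}$.

The actual run coincides with one of these $4^N$ processes. Hence it satisfies $\E\exp(c\sum_tZ_t^2)\le4^Ne^{CN}$, and Jensen's inequality finishes the proof.
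\end{proof}

Define $b_t=a_t\Lambda_t/\tau$, $\beta_t=a_t\|\bar G_t\|/\tau$ and $\gamma_t=a_t\|\nabla f(x_t)\|/\tau$. Since $a_t\epsilon\le\tau$, inequality \eqref{eq:grad} gives
\begin{equation}\label{eq:compare}
\beta_t\le b_t\le\beta_t+1,\qquad|\gamma_t-\beta_t|\le6\theta(b_t+Z_t).
\end{equation}

\begin{lemma}\label{lem:step}
We have $\E f(x_1)\le f(x_0)+\Delta$ and $\sum_{t=1}^N\E b_t^2\le CN$.
\end{lemma}

\begin{proof}
By \eqref{eq:conseq}, $\E\wn{x_1-x_0}^2\le\theta^2\Delta/L$. By A1 and A2, $\|\nabla f(x_0)\|^2\le2L\Delta$. Lemma~\ref{lem:rigid} then shows that the maximum of $\|\nabla f\|$ on $[x_0,x_1]$ has $L^2$ norm at most $9\sqrt{L\Delta}$. Hence $\|\gamma_1\|_{L^2}\le9\theta$ and, by \eqref{eq:weak}, $\E f(x_1)-f(x_0)\le9\theta\Delta\le\Delta$.

Now condition on the run up to the choice of $y_t$. By \eqref{eq:L2},
\begin{equation}\label{eq:delta}
\delta_t/\tau=2\beta_t\nu+R,\qquad\nu\sim\mathcal N(0,1),\qquad\|R\|_{L^2}\le4\theta b_t.
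\end{equation}
If $|\delta_t|\le\tau$, then $|R|>\sqrt\theta\,b_t$ or $2\beta_t|\nu|\le1+\sqrt\theta\,b_t$. Therefore, for small $\theta$,
\[
\beta_t^2\,\Pb(|\delta_t|\le\tau)\le16\theta b_t^2+\tfrac12b_t(1+\sqrt\theta\,b_t)\le\sqrt\theta\,b_t^2+b_t.
\]
Step 3 gives
\[
\gamma_{t+1}\le\left(\tfrac12+2\cdot\mathbf 1_{\{|\delta_t|\le\tau\}}\right)\beta_t+\frac{2a_t}{\tau}\max_\pm\|\nabla f(y_t\pm a_tu_t')-\bar G_t\|.
\]
So, by \eqref{eq:L2}, the conditional $L^2$ norm of $\gamma_{t+1}$ is at most $(\frac12+2\theta^{1/4}+6\theta)b_t+2\sqrt{b_t}\le0.7b_t+10$. By \eqref{eq:compare}, $(1-6\theta)b_t\le\gamma_t+1+Z_t$ for every $t$. Removing the conditioning, we obtain
\[
\|b_1\|_{L^2}\le C(1+\|Z_1\|_{L^2}),\qquad\|b_{t+1}\|_{L^2}\le0.8\|b_t\|_{L^2}+C(1+\|Z_{t+1}\|_{L^2}).
\]
Take $\ell_2$ norms over $t$ and apply Lemma~\ref{lem:reverse}.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that A1, A2, A4 and \eqref{eq:param} hold. Then Algorithm 1 makes $2N$ function evaluations and, with probability at least $2/3$, returns a point with $\|\nabla f\|\le\epsilon$.
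\end{theorem}

\begin{proof}
The smaller of two numbers equals their mean minus half their distance, so $\E f(x_{t+1})=\E F_t-\frac12\E|\delta_t|$. By \eqref{eq:val},
\[
F_t-f(x_t)\le a_t\ip{\bar G_t}{u_t}+\theta\tau(4b_t+6b_tZ_t+6Z_t^2).
\]
As a function of $y$, the field $\bar G$ has divergence at most $kL$. Gaussian integration by parts in $u_t$, given $(x_t,a_t)$, therefore yields $\E\,a_t\ip{\bar G_t}{u_t}\le kL\bar a^2\le\theta^2\tau$. Summing over $t$ and using Lemmas~\ref{lem:reverse} and~\ref{lem:step}, we get
\[
\sum_{t=1}^N\E|\delta_t|\le4\Delta+C\theta\tau N\le C\theta\tau N.
\]
By \eqref{eq:delta}, $\E\beta_t\le\E|\delta_t|/\tau+4\theta\E b_t$. With \eqref{eq:compare} and the same lemmas, this gives $\sum_t\E\gamma_t\le C\theta N$.

We now count the indices with $\|\nabla f(x_t)\|>\epsilon$. Those with $a_t=\bar a$ have $\gamma_t>1$. At each index with $a_t<\bar a$, the step size is halved or doubled. There are at most $\sum_t|\delta_t|/\tau$ halvings, and the number of doublings exceeds the number of halvings by at most $J\le\theta N$. So the expected count is at most $C\theta N$. We fix $\theta$ small enough for the preceding estimates and for $C\theta\le1/3$.
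\end{proof}

\begin{corollary}\label{cor:upper}
Under A1, A2, and A3 in an unknown orthonormal basis, $C_p(sT+m\ln T)$ function evaluations suffice for a randomized method.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:A4} and Theorem~\ref{thm:upper}, with $J=\lceil\log_2(\sqrt T/\theta)\rceil$.
\end{proof}

\begin{remark}
Without any compressibility, the case $s=n$ gives $\mathcal{O}(nT)$, so no safeguard is needed. Assumption A4 also holds, with $G=\nabla f$ and $w^2=n$, if the Hessian has trace norm at most $kL$. It thus covers both kinds of structure mentioned in the introduction.
\end{remark}

\subsection{Deterministic Oracle Complexity in a Known Basis}

The next bound is the argument of \cite{ZORO,GM} with a general decoder. We include it to cover all $p$.

\begin{proposition}\label{prop:det}
Under A1--A3, $C_pmT$ function evaluations suffice for a deterministic method.
\end{proposition}

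\begin{proof}
Let $K$ and $w$ be given by Lemma~\ref{lem:A4}, and let $\|\cdot\|_K$ be the gauge of $K$. A standard Gaussian $q\times n$ matrix $W$ satisfies $\E\max_{v\in K}\big|\|Wv\|-\sqrt q\|v\|\big|\le Cw$ \cite[Theorem 9.1.1]{Ver}. So there is a fixed matrix $A$ with $q\le Cw^2$ rows and $\|v\|\le\|Av\|+\|v\|_K/20$ for all $v$.

At a point $x$, forward differences use $q+1$ evaluations to give $b$ with $\|b-A\nabla f(x)\|\le\epsilon/20$. Let $g$ minimize $\|g\|_K$ subject to $\|Ag-b\|\le\epsilon/20$. Then $\|g-\nabla f(x)\|_K\le2\|\nabla f(x)\|$, and so $\|g-\nabla f(x)\|\le(\epsilon+\|\nabla f(x)\|)/10$. If $\|g\|\le0.8\epsilon$, then $\|\nabla f(x)\|\le\epsilon$ and we stop. Otherwise $\|g-\nabla f(x)\|\le\|g\|/4$, and the step to $x-g/(2L)$ lowers $f$ by at least $\|g\|^2/(4L)\ge0.16\epsilon^2/L$. This happens at most $7T$ times.
\end{proof}

\section{Lower Complexity Bounds}

We take $x_0=0$ and count the returned point as one more query. Rescaling the values and the variables preserves A3. So it suffices to construct hard functions with parameters $(L_0,\Delta_0,\epsilon_0)$ such that $L_0\Delta_0\epsilon_0^{-2}\le T$.

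\subsection{A Smooth Binary Counter}

Let $H(z)=\sqrt{1+\|z\|^2}$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The ramp
\[
\Gamma_{[a,b]}(t)=\int_{-\infty}^t\chi(t'-a+1)\chi(b+1-t')\,dt'
\]
is nondecreasing, vanishes for $t\le a-1$, has slope $1$ on $[a,b]$, is constant for $t\ge b+1$, and is at most $b-a+2$.

Take a complete binary tree of height $h$, with leaves $0,\ldots,2^h-1$ from left to right. For $1\le j<2^h$, let \emph{node $j$} be the lowest common ancestor of leaves $j-1$ and $j$, and let $i(j)\in\{1,\ldots,h\}$ be its height. The root is node $2^{h-1}$. The variables are one block $z_i\in\R^d$ for each height $i$, and one scalar $\xi_t$ for each leaf $t$. Given unit vectors $\omega_j\in\R^d$, put
\[
\alpha_j=\ip{\omega_j}{z_{i(j)}}-\tfrac12H(z_{i(j)}).
\]
Let $C_0=1+20\max\chi'$, $R_i=(3/2)^i$, $M_0=6C_0+20$ and $M_i=2M_{i-1}+20R_i$, so that $2^i\le M_i\le C2^i$. To leaf $t$ we attach the function
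\begin{equation}\label{eq:leaf}
C_0\Gamma_{[-2,2]}(\xi_t)+4\chi(|\xi_t|-1)\,\Gamma_{[-2,1]}(\alpha_{t+1}),
\end{equation}
omitting the second term for the last leaf. To a node $j$ of height $i$, whose children carry $P_{\rm left}$ and $P_{\rm right}$, we attach
\begin{equation}\label{eq:node}
4\Gamma_{[1,4R_i]}(\alpha_j)+\lambda_jM_{i-1}+(1-\lambda_j)P_{\rm left}+\mu_jP_{\rm right},
\end{equation}
where $\lambda_j=\chi(\alpha_j/R_i-1)$ and $\mu_j=\chi(\alpha_j/R_i-3)$. By induction, the functions at height $i$ take values in $[0,M_i]$. With $P$ the function at the root, define
\[
\Phi(z,\xi)=M_{h-1}+\sum_{i=1}^hH(z_i)-P.
\]

Moving $\xi_t$ away from zero reveals the direction $\omega_{t+1}$. Following that direction first turns off the left subtree of node $t+1$ and then turns on its right subtree. At a given point, the \emph{active path} starts at the root and turns left at node $j$ exactly when $\alpha_j<2.5R_{i(j)}$. It ends at the \emph{active leaf}. Let $\mathcal E=z\cdot\nabla_z+\xi\cdot\nabla_\xi$ denote the Euler operator.

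\begin{lemma}\label{lem:counter}
There is an absolute constant $h_0$ such that the following hold for $h\ge h_0$ and all $d$ and $(\omega_j)$.
\begin{itemize}
\item[(a)] $\|\nabla^2\Phi\|\le C$, $\|\nabla_\xi\Phi\|\le C$, $\Phi\ge-M_h$ and $\Phi(0)\le M_h$. Near a point with active leaf $t$, $\Phi$ depends on $\xi$ only through $\xi_t$, and not at all if $|\xi_t|>3$.
\item[(b)] If $\|\nabla_z\Phi\|\le1/4$, then $\Phi\le M_h$. If in addition $\Phi\ge-1$, then the active leaf $t$ satisfies $|\xi_t|<2$ and $|\partial\Phi/\partial\xi_t|\ge1$.
\item[(c)] For $t<2^{h-1}$, call $(z,\xi)$ \emph{$t$-blind} if $|\xi_t|\le1$ and $\ip{\omega_j}{z_{i(j)}}\le\|z_{i(j)}\|/2$ for all $j>t$. At such points $\Phi=\Phi_t\ge0$, where $\Phi_t$ is a function of $z,\xi_0,\ldots,\xi_t,\omega_1,\ldots,\omega_t$ only.
\item[(d)] Let $\Upsilon=\mathcal E\Phi-\Phi$. Then $\nabla\Phi$, $\Upsilon$, $\nabla\Upsilon$ and $\mathcal E\Upsilon$ are bounded by $C^h$.
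\end{itemize}
\end{lemma}

\begin{proof}
(a) Near a given point, $\mu_j=0$ at each left turn of the active path and $\lambda_j=1$ at each right turn. So locally $P=\sum_{i=0}^hW_i\phi_i$. Here $\phi_0$ is the function of the active leaf, $\phi_i$ is the sum of the first two terms of \eqref{eq:node} at the active node of height $i$, and $W_i$ is the product of the factors $1-\lambda_j$ or $\mu_j$ at the active nodes above height $i$. All claims except the Hessian bound follow at once.

We have $\|\nabla\alpha_j\|\le3/2$ and $\|\nabla^2\alpha_j\|\le1/H(z_i)$, with $i=i(j)$. Where $\lambda_j$ or $\mu_j$ varies, $H(z_i)\ge\alpha_j\ge R_i$. So their gradients are at most $C/R_i$ and their Hessians at most $C/R_i^2$. Summing geometric series gives the same bounds for $W_i$. Moreover $\phi_i\le C2^i$, $\|\nabla\phi_i\|\le C2^i/R_i$ and $\|\nabla^2\phi_i\|\le C$. The matrices $W_i\nabla^2\phi_i$, $i\ge1$, occupy different diagonal blocks. Therefore $\|\nabla^2P\|\le C+C\sum_i2^i/R_i^2\le C$.

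(b) Let $j$ be the active node of height $i$. If $t$ is the active leaf and is not the last one, then node $t+1$ is its ancestor and so is active. Hence $z_i$ enters $P$ locally only through $\alpha_j$. Put $A=\partial P/\partial\alpha_j$. Since $P_{\rm left}\le M_{i-1}$ and $P_{\rm right}\ge0$,
\begin{equation}\label{eq:A}
A\ge4W_i\,\Gamma'_{[1,4R_i]}(\alpha_j)+W_0\,\partial\phi_0/\partial\alpha_j,
\end{equation}
and both terms are nonnegative. With $\hat z=z_i/H(z_i)$,
\[
\nabla_{z_i}\Phi=(1+A/2)\hat z-A\omega_j.
\]
The inner product of this vector with $\omega_j$ is at most $1-A/2$, so $A<4$. Suppose that $\|z_i\|\ge1$, so that $\|\hat z\|\ge1/\sqrt2$. Then $\|\nabla_{z_i}\Phi\|\le1/4$ forces $A>0$ and an angle below $30^\circ$ between $z_i$ and $\omega_j$. These two facts give $\|z_i\|/3-1/2\le\alpha_j\le4R_i+1$. Thus, whether or not $\|z_i\|\ge1$, we have $\alpha_j>-2$ and $H(z_i)\le CR_i$. For $h\ge h_0$ it follows that $\sum_iH(z_i)<M_{h-2}-1$, and so $\Phi\le M_h$.

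Now descend the active path, starting from $W_h=1$. If $W_i=1$, then \eqref{eq:A} and $A<4$ show that $\alpha_j<1$ or $\alpha_j>4R_i$. In both cases $W_{i-1}=1$. Hence $W_0=1$. If the active leaf $t$ is the last one, then $P\ge M_{h-1}+M_{h-2}$ and $\Phi<-1$. Otherwise the path turns left at node $t+1$, so $-2<\alpha_{t+1}<1$. If $|\xi_t|\ge2$, then \eqref{eq:leaf} and \eqref{eq:A} would give $A\ge4$ at that node. So $|\xi_t|<2$, and $\partial P/\partial\xi_t\ge C_0-20\max\chi'=1$.

(c) For $j>t$ we have $\alpha_j<0$, so \eqref{eq:node} equals $P_{\rm left}$. This removes every leaf $t'>t$, since it lies in the right subtree of node $t'$. The second term of \eqref{eq:leaf} vanishes at leaf $t$. Let $\Phi_t$ be the formula that remains after these deletions. The root has index greater than $t$, so $P\le M_{h-1}$ and $\Phi\ge0$.

(d) We have $\mathcal EH=H-1/H$ and $\mathcal E\alpha_j=\alpha_j+1/(2H(z_{i(j)}))$. Hence
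\[
\Upsilon=P-M_{h-1}-\sum_i\frac1{H(z_i)}-\xi_t\frac{\partial P}{\partial\xi_t}-\sum_{j\text{ active}}\Big(\alpha_j+\frac1{2H(z_{i(j)})}\Big)\frac{\partial P}{\partial\alpha_j}.
\]
As a function of its $h+1$ active arguments, $P$ has first and second partial derivatives bounded by $C^h$. They vanish when a differentiated argument exceeds $5R_h$ in modulus. Since $\nabla\alpha_j$, $\nabla(1/H)$ and $\mathcal E(1/H)$ are bounded, the claim follows.
\end{proof}

For unit vectors $v_0,\ldots,v_{2^h-1}\in\R^{n'}$, define
\[
\Phi^v(z,y)=\Phi\big(z,(\ip{v_t}{y})_t\big),\qquad y\in\R^{n'}.
\]
In each argument below we choose $h\ge h_0$ and an integer $q\ge1$, and set
\[
Q=q2^{h-1},\qquad d=\lceil8\ln(2^{h+3}Q)\rceil.
\]
We divide $Q$ queries into \emph{phases} $t=0,\ldots,2^{h-1}-1$ of $q$ queries each. Recall that a uniform unit vector $\omega\in\R^d$ satisfies
\begin{equation}\label{eq:cap}
\Pb(\ip{\omega}{z}>\|z\|/2)\le e^{-d/8}\le(2^{h+3}Q)^{-1}\qquad\text{for each }z\in\R^d.
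\end{equation}

\subsection{Deterministic Methods}

The next theorem turns any obstruction to linear recovery into a lower bound for optimization.

\begin{theorem}\label{thm:lift}
Let $V$ be a set of unit vectors in $\R^{n'}$ that meets every subspace of codimension at most $q$. For each deterministic method making fewer than $Q$ evaluations, there are $\omega_j$ and $v_t\in V$ such that, on $f=\Phi^v$, the method returns a point with $\|\nabla f\|>1/4$. This function has a $C$-Lipschitz gradient and initial gap at most $C2^h$. All its gradients have the form $(g_z,\lambda v)$ with $g_z\in\R^{hd}$, $\lambda\in\R$ and $v\in V$.
\end{theorem}

\begin{proof}
At the start of phase $t$, the vectors $\omega_1,\ldots,\omega_t$ and $v_0,\ldots,v_{t-1}$ have been fixed. Answer the queries of this phase by $\Phi_t$, with $\xi_t=0$. At the end of the phase, choose $v_t\in V$ orthogonal to their $y$-parts. By \eqref{eq:cap}, we can also choose $\omega_{t+1}$ with $\ip{\omega_{t+1}}{z_{i(t+1)}}\le\|z_{i(t+1)}\|/2$ for all queries made so far. After the last phase, choose the remaining $\omega_j$ in the same way and the remaining $v_t\in V$ arbitrarily.

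Every query of phase $t$ is then $t$-blind. By Lemma~\ref{lem:counter}(c), all answers are true values of $f$, and $f\ge0$ at the returned point. By (b), the gradient there has norm above $1/4$. The other claims follow from (a).
\end{proof}

From now on we assume, with $C_p$ sufficiently large, that
\begin{equation}\label{eq:regime}
T\ge C_p,\qquad C_p\ln^2(mT)\le s\le n.
\end{equation}
We will always have $2^h\le T$ and $q\le m$, so that $hd\le s/4$.

\begin{corollary}\label{cor:det}
If \eqref{eq:regime} holds, the deterministic evaluation complexity under A1--A3 is $\Theta(mT)$, with constants depending only on $p$.
\end{corollary}

\begin{proof}
The upper bound is Proposition~\ref{prop:det}. For the lower bound, take $n'=n-hd\ge n/2$, $q=\lfloor c_pm\rfloor$, and the largest $h$ with $C2^h\le T$. Then $Q$ is of order $mT$, and it remains to choose $V$.

For $p<2$, let $V$ consist of the unit vectors with $\|v\|_p\le2^{-1/p}s^{1/p-1/2}$. If $g=(g_z,\lambda v)$ and $j>s$, then $|g|_{(j)}\le|\lambda|\,|v|_{(j-hd)}\le\|g\|\,\|v\|_p(j/2)^{-1/p}$. So A3 holds. For $p=2$, let $V$ consist of the unit vectors within distance $\theta/2$ of a $1$-sparse vector, for which A3 is immediate. We show that $V$ meets every subspace $Y$ of codimension at most $q$.

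Let $p<1$. By the bound on Gelfand widths in \cite[Theorem 1.1]{FPRU}, $Y$ contains a unit vector with
\[
\|v\|_p\le C_p\max\{1,\,q/\ln(en'/q)\}^{1/p-1/2}.
\]
For $c_p\le1/2$ we have $en'/q\ge(en/s)^{1/2}$, and hence $q/\ln(en'/q)\le2c_ps$. So $v\in V$ when $c_p$ is small and \eqref{eq:regime} holds.

Let $1<p\le2$, and let $\Pi$ be the orthogonal projector onto $Y^\perp$. Its trace is at most $q$, so some coordinate vector has $\|\Pi e_i\|^2\le q/n'\le1/2$. Normalize $e_i-\Pi e_i$ to obtain $v\in Y$. This vector is within $2\sqrt{q/n}$ of a multiple of $e_i$, and
\[
\|v\|_p\le\sqrt2\left(1+n^{1/p-1/2}\sqrt{2q/n}\right)\le\sqrt2+2\sqrt{c_p}\,s^{1/p-1/2}.
\]
Again $v\in V$ when $c_p$ is small and \eqref{eq:regime} holds.
\end{proof}

\begin{remark}
Corollary~\ref{cor:det} also applies to a randomized method for which one draw of the randomness works for the whole class. The guarantee of {\tt ZORO-FA} is of this kind. Under \eqref{eq:regime}, no such guarantee can avoid the factor $\ln(en/s)$, or remain polylogarithmic in $n$ for $p>1$.
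\end{remark}

\subsection{Randomized Methods}

\begin{lemma}\label{lem:hide}
Let $0<\kappa\le1$, $\kappa^2n'\ge Ch$ and $q=\lfloor\kappa^2n'/4\rfloor$. Let all $\omega_j$ and $v_t$ be independent uniform unit vectors. If a randomized method evaluates $\Phi^v$ at $Q$ adaptively chosen points with $\|y\|\le1/\kappa$, then with probability at least $3/4$ all the values are nonnegative.
\end{lemma}

\begin{proof}
Consider the run in which phase $t$ is answered by $\Phi_t$, with $\xi_{t'}=\ip{v_{t'}}{y}$ for $t'\le t$. The queries up to the end of phase $t$ are independent of $\omega_j$ for $j>t$. By \eqref{eq:cap}, the blindness conditions on the $\omega_j$ hold for all queries, except with probability $1/8$.

Condition on the randomness of the method and on all vectors except $v_t$. The queries of phase $t$ depend on $v_t$ only through the inner products $\ip{v_t}{y}$ at earlier queries of that phase. Orthonormalize their $y$-parts successively, adding a new direction whenever one is dependent. By rotation invariance, the coordinates of $v_t$ along these $q$ directions have the law of its first $q$ coordinates. Their Euclidean norm has mean at most $\sqrt{q/n'}\le\kappa/2$. By concentration on the sphere, it exceeds $\kappa$ with probability at most $2e^{-c\kappa^2n'}\le2^{-h-3}$. If it does not, then $|\xi_t|\le1$ throughout the phase.

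So, with probability at least $3/4$, every query of every phase $t$ is $t$-blind. On this event the run is the true one, and Lemma~\ref{lem:counter}(c) applies.
\end{proof}

\begin{theorem}\label{thm:rand}
Suppose that \eqref{eq:regime} holds. Under A1--A3, every randomized method needs $c\,sT$ evaluations. If $1<p\le2$ and the basis is unknown, it also needs $c_p\,m\ln T$ evaluations.
\end{theorem}

\begin{proof}
In each case we construct $f$ so that a value of $f$ is computed from one value of $\Phi^v$ at a point with $\|y\|\le1/\kappa$, and so that $\|\nabla f\|>1/8$ whenever that value of $\Phi^v$ is nonnegative. By Lemma~\ref{lem:hide}, a method with fewer than $Q$ evaluations then fails with probability at least $3/4$ on some instance.

\emph{The bound $sT$.} Take $n'=\lfloor s/2\rfloor$, $\kappa=1/20$, the largest $h$ with $C2^h\le T$, and
\[
f(z,y)=\Phi^v(z,20\hat y)+H(y),\qquad\hat y=y/H(y).
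\]
This function depends on at most $s$ of the $n$ variables, so A3 holds. By Lemma~\ref{lem:counter}(a), its Hessian is bounded by $C$ and its gap by $C2^h$. Suppose that $\Phi^v\ge0$ and $\|\nabla_zf\|\le1/4$. By (b), the active leaf $t$ has $|\ip{v_t}{\hat y}|<1/10$, and
\[
\nabla_yf=\hat y+\mu\,(v_t-\ip{v_t}{\hat y}\hat y),\qquad|\mu|\ge20/H(y).
\]
If $|\mu|\ge1/2$, then $|\ip{\nabla_yf}{v_t}|\ge0.495-0.1$. Otherwise $H(y)>40$, and $\|\nabla_yf\|\ge0.99-0.55$. In both cases $\|\nabla f\|>1/4$. Finally, $Q\ge c\,sT$.

\emph{The bound $m\ln T$.} Take $n'=n-hd$, $\kappa=\frac\theta{32}(s/n)^{1/p-1/2}$, and the largest $h$ with $\exp(C2^h)\le T$. Then $\kappa^2n'$ is of order $m$, $Q\ge c_pm\ln T$, and $hd+2^h\le s/2$. Let $B=C^h\ge2M_h$ be a bound as in Lemma~\ref{lem:counter}(d). Define $\Psi$ by
\[
\Psi(0)=0,\qquad\Psi'(0)=1,\qquad\Psi''(t)=\chi(M_h+1-t)\sinh t.
\]
Thus $\Psi'\ge1$, $\Psi=\sinh$ on $(-\infty,M_h]$, and $|\Psi(t)/\Psi'(t)-t|\le M_h+1$ for $t>M_h$. Put
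\[
r=H(\kappa y),\qquad g(z,y)=r\,\Psi\big(\Phi^v(Bz/r,\,y/r)\big),\qquad f=\int_{-\infty}^{g}\chi(t+1)\,dt.
\]
Note that $\|y/r\|\le1/\kappa$, $\|\nabla r\|\le\kappa$ and $\|\nabla^2r\|\le1$.

We first check A1 and A2. Let $\psi=\Psi\circ\Phi$ and
\[
\psi_1=\psi-\mathcal E\psi=\Psi(\Phi)-\Phi\Psi'(\Phi)-\Psi'(\Phi)\Upsilon.
\]
The perspective $(r,x)\mapsto r\psi(x/r)$ has first derivatives $\psi_1$ and $\nabla\psi$, and second derivatives $-\mathcal E\psi_1/r$, $\nabla\psi_1/r$ and $\nabla^2\psi/r$, all evaluated at $x/r$. We have $r\ge1$ and $\Phi\ge-M_h$, and $\Psi''(\Phi)=0$ for $\Phi\ge M_h+1$. So Lemma~\ref{lem:counter}(a),(d) bounds all these derivatives by $\exp(C2^h)$. By the chain rule, $\|\nabla^2f\|\le\exp(C2^h)$. Also $f\ge0$ and $f(0)\le\exp(C2^h)$. Our choice of $h$ therefore permits the rescaling.

It remains to examine $\nabla f=\chi(g+1)\nabla g$, which vanishes unless $g>-1$. There $\Phi>-1$ and, with $t$ the active leaf,
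\[
\nabla g=\Psi'(\Phi)\,(X+E\,\nabla r),\qquad X=\Big(B\nabla_z\Phi,\ \frac{\partial\Phi}{\partial\xi_t}v_t\Big),\qquad E=\frac{\Psi(\Phi)}{\Psi'(\Phi)}-\mathcal E\Phi.
\]
By (b), $\|X\|>1/4$. We claim that $|E|\le8\|X\|$. If $\Phi\le M_h$, the $z$-argument of $\Phi$ has norm at most $\Phi+P\le2M_h\le B$. Then (a) gives
\[
|E|\le1+B\|\nabla_z\Phi\|+3|\partial\Phi/\partial\xi_t|\le8\|X\|.
\]
If $\Phi>M_h$, then (b) gives $\|X\|>B/4$, and $|E|\le M_h+1+|\Upsilon|\le2B\le8\|X\|$. This proves the claim.

It follows that $\|\nabla f\|\ge(1-8\kappa)\|X\|>1/8$ wherever $\Phi\ge0$. It also follows that $\nabla f$ is everywhere within $16\kappa\|\nabla f\|$ of the fixed subspace $\R^{hd}\times\operatorname{span}(v_0,\ldots,v_{2^h-1})$, whose dimension is at most $s/2$. Choose an orthonormal basis of $\R^n$ that extends a basis of this subspace. For $p=2$, A3 holds in this basis because $16\kappa=\theta/2$. For $p<2$ and $s<j\le n$,
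\[
|\nabla f|_{(j)}\le16\kappa(j/2)^{-1/2}\|\nabla f\|\le s^{1/p-1/2}j^{-1/p}\|\nabla f\|,
\]
so A3 holds as well.
\end{proof}

Corollary~\ref{cor:upper} and Theorem~\ref{thm:rand} give the last column of Table~\ref{tab}.

\begin{corollary}
Suppose that \eqref{eq:regime} holds and the basis is unknown. The randomized evaluation complexity is $\Theta(sT+m\ln T)$ for $1<p\le2$. For $p<1$ it is $\Theta(sT)$ whenever $T/\ln T\ge\ln(en/s)$.
\end{corollary}

\section{Conclusion}

For functions with compressible gradients, recovering each gradient by compressed sensing is the best deterministic strategy. It costs $\Theta(mT)$ evaluations, and its dependence on $n$ changes from logarithmic to polynomial at $p=1$. A randomized method needs neither gradient recovery nor knowledge of the basis. Algorithm 1 uses $\mathcal{O}(sT+m\ln T)$ evaluations, and for $p>1$ in an unknown basis no method does better.

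Some cases remain open. Our lower bounds do not cover $s$ below the order $\ln^2(mT)$, and in particular not the normalization $s=1$ used in \cite{GM}. We have not treated $p=1$, nor settled the additive term for $p<1$ or for a known basis. Finally, $\theta$ is small and the constants are not optimized, so we make no claim about the practical performance of Algorithm 1.

\end{document}
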